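\documentclass{amsart}
\usepackage{amssymb}
\usepackage{hyperref}
\swapnumbers
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\newcommand{\bbC}{{\mathbb C}}
\newcommand{\bbE}{{\mathbb E}}
\newcommand{\bbN}{{\mathbb N}}
\newcommand{\bbP}{{\mathbb P}}
\newcommand{\bbR}{{\mathbb R}}
\newcommand{\bbI}{{\mathbb I}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Log}{Log}

\begin{document}
\title[A short proof of a Berry--Esseen theorem]{A short proof of the Berry--Esseen theorem for bounded contracting inhomogeneous random walks on $GL(d,\bbR)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of Hafouta's non-uniform Berry--Esseen theorem for $S_n=\ln\|g_n\cdots g_1x_0\|$. The matrices $g_j$ are independent, are uniformly bounded together with their inverses, and satisfy a uniform average logarithmic contraction condition on the projective space. They need not have the same law. The rate is $\Var(S_n)^{-1/2}$, with no condition on the growth of the variance.

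The proof consists of a backward recursion for the logarithm of the Laplace transform, a telescoping sum of variances, and Esseen's smoothing inequality applied to a tilted law. It gives an exponential weight in place of the polynomial ones. Under the same assumptions, Wasserstein rates and a Bernstein inequality follow quickly.
\end{abstract}
\maketitle

\section{Introduction}
Let $S_n$ be a sum of $n$ independent, uniformly bounded real random variables, and let $\sigma_n$ be its standard deviation. By the Berry--Esseen theorem, the standardized sum is within $O(\sigma_n^{-1})$ of the normal law, however slowly $\sigma_n$ grows. One explanation is that the logarithm of the Laplace transform and the variance are both additive. Thus, for $z$ in a fixed complex disc,
\begin{equation}\label{Intro}
\left|\log\bbE\big[e^{z(S_n-\bbE[S_n])}\big]\right|\leq C|z|^2\sigma_n^2,
\end{equation}
because this holds for each summand.

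Here we consider $S_n=\ln\|g_n\cdots g_1x_0\|$, where $g_j$ are independent invertible matrices and $x_0$ is a unit vector. For identically distributed matrices the theory is classical, see \cite{LeP,BL}. For matrices with different laws, Hafouta \cite[Theorem 2.5]{H1} obtained the rate $O(\sigma_n^{-1})$, with polynomial weights of every order, assuming uniform boundedness and average logarithmic contraction. The difficulty is that additivity is lost and $\sigma_n^2$ may be much smaller than $n$, so one cannot afford an error of fixed size at each step.

We know of two earlier proofs. The one in \cite{H1} approximates the increments of $S_n$ by functions of finitely many matrices, reverses time, and uses a complex sequential Perron--Frobenius theorem on a shift space. The one in \cite[Remark 4.1 and Section 4.1]{H2}, which is the closest to ours, works on the projective space. It combines a complex sequential Perron--Frobenius theorem with a fourth moment estimate derived from Burkholder's inequality. Both follow the general scheme of Dolgopyat and Hafouta \cite{DH}, where the variance enters through a partition of time into intervals that each carry a variance of order one. The weights are then supplied by the general theorems of \cite{H3,H4}.

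In this paper we prove \eqref{Intro} directly, and deduce the whole of \cite[Theorem 2.5]{H1} from it. We need no Perron--Frobenius theorem, no higher moment inequality and no partition according to the variance. The idea is as follows. The logarithm in \eqref{Intro} is the initial value of the process
$$
U_k=\log\bbE[e^{zS_n}|\mathcal F_k]-z\bbE[S_n|\mathcal F_k],
$$
where $(\mathcal F_k)$ reveals the matrices in order. This process ends at $0$, and contraction shows that $U_k$ stays within $O(|z|)$ of its mean. Let $Q$ be its total expected absolute drift and $V$ the variance of its martingale part. Taylor's formula gives $Q\leq 2|z|^2\sigma_n^2+2V$, while telescoping $\Var(U_k)$ gives $V\leq C|z|Q$. For small $z$ these two inequalities yield \eqref{Intro}. Apart from elementary probability and complex analysis, the only result we quote is Esseen's smoothing inequality.

Several ingredients have precedents. Passing from logarithmic to H\"older contraction is a classical step \cite{LeP,BL}. Excluding complex zeros by means of a contracting recursion is a known method for partition functions, see for instance \cite{SS}. The absorption argument above is a discrete relative of the energy estimates for quadratic backward stochastic equations with small data \cite{Tev,KP}, and a similar bound on covariances appears in the proof of \cite[Lemma 4.2]{H2}. The passage from \eqref{Intro} to normal approximation belongs to the method of Cram\'er and Statulevi\v{c}ius, which is surveyed in \cite{DJS} and was applied to inhomogeneous Markov chains in \cite{St}. We prove the version that we need. Our contribution is the direct proof of \eqref{Intro}, together with a lemma showing that positive values of $\sigma_n$ cannot approach $0$.

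Section \ref{Sec2} contains the statements and Section \ref{Sec3} the proofs. In Section \ref{Sec4} we recover the Wasserstein rates of \cite[Theorem 2.6]{H1} and record a concentration inequality. The other results of \cite{H1}, such as the criterion for bounded variance and the almost sure invariance principle, are neither used nor reproved.

\section{Preliminaries and main results}\label{Sec2}

\subsection{The setup and standing assumptions}
Let $d\geq2$ and put $N(g)=\max(\|g\|,\|g^{-1}\|)$, where norms are Euclidean. Throughout, $g_1,g_2,\dots$ are independent random elements of $GL(d,\bbR)$ with
\begin{equation}\label{Bdd}
K:=\sup_j\|N(g_j)\|_{L^\infty}<\infty.
\end{equation}
We write $g_{j,i}=g_{j+i-1}\cdots g_j$. The direction of a vector $x\neq0$ is denoted by $\bar x$, and the projective space $Y=P(\bbR^d)$ carries the metric
$$
d(\bar x,\bar y)=\frac{\|x\wedge y\|}{\|x\|\|y\|}\leq1.
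$$

\begin{assumption}[Average logarithmic contraction]\label{Ass}
For some $n_0\in\bbN$ and $\delta>0$, all $j$ and all $\bar x\neq\bar y$,
$$
\bbE\left[\ln\frac{d(g_{j,n_0}\bar x,g_{j,n_0}\bar y)}{d(\bar x,\bar y)}\right]\leq-\delta.
$$
\end{assumption}

These are exactly the hypotheses of \cite[Theorem 2.5]{H1}. We call a constant \emph{structural} if it depends only on $K$, $n_0$ and $\delta$. Given a unit vector $x_0$, let
$$
S_n=\ln\|g_n\cdots g_1x_0\|,\qquad \sigma_n=\sqrt{\Var(S_n)}.
$$
Everything rests on the next estimate.

\begin{proposition}\label{Key}
Under \eqref{Bdd} and Assumption \ref{Ass} there is a structural constant $r>0$ with the following property. For every $n$ there is an analytic function $\Lambda_n$ on the disc $\{|z|<r\}$ such that
$$
\bbE\big[e^{z(S_n-\bbE[S_n])}\big]=e^{\Lambda_n(z)}\qquad\text{and}\qquad|\Lambda_n(z)|\leq4|z|^2\sigma_n^2.
$$
\end{proposition}

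\subsection{Berry--Esseen theorems}
When $\sigma_n>0$, let $Z_n=(S_n-\bbE[S_n])/\sigma_n$ and $F_n(t)=\bbP(Z_n\leq t)$. Statements about $Z_n$ and $F_n$ refer to all such $n$. Let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{BE}
Under \eqref{Bdd} and Assumption \ref{Ass} there are structural constants $c,C>0$ such that
\begin{equation}\label{ExpBE}
|F_n(t)-\Phi(t)|\leq C\sigma_n^{-1}e^{-\min(1,c\sigma_n)|t|},\qquad t\in\bbR.
\end{equation}
Moreover, $\sigma_*:=\inf\{\sigma_n:\sigma_n>0\}$ is positive, and the following hold.
\vskip0.1cm
(i) For every finite $s\geq0$ there is a constant $C_s$ with
$$
\sup_{t\in\bbR}(1+|t|^s)|F_n(t)-\Phi(t)|\leq C_s\sigma_n^{-1}.
$$

(ii) For every $q>0$, $\|F_n-\Phi\|_{L^q(dx)}=O(\sigma_n^{-1})$.
\vskip0.1cm
(iii) If $s\geq1$ is finite and $h:\bbR\to\bbR$ is absolutely continuous with $H_s(h):=\int\frac{|h'(x)|}{1+|x|^s}dx<\infty$, then
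$$
\left|\bbE[h(Z_n)]-\int h\,d\Phi\right|\leq C_sH_s(h)\sigma_n^{-1}.
$$
The constants in (i)--(iii) depend only on $s$ or $q$ and on $K,n_0,\delta,\sigma_*$.
\end{theorem}

Parts (i)--(iii) are \cite[Theorem 2.5]{H1}. We do not assume that $\sigma_n\to\infty$.

\section{Proof of the main results}\label{Sec3}

\subsection{Two elementary lemmas}

\begin{lemma}\label{Contr}
There are structural constants $\alpha\in(0,1]$ and $b\in\bbN$ such that, for all $j,\bar x,\bar y$,
$$
\bbE\big[d(g_{j,b}\bar x,g_{j,b}\bar y)^\alpha\big]\leq\tfrac14\,d(\bar x,\bar y)^\alpha.
$$
\end{lemma}
\begin{proof}
Since $\|gx\wedge gy\|\leq\|g\|^2\|x\wedge y\|$ and $\|gx\|\geq\|x\|/\|g^{-1}\|$, both $g$ and $g^{-1}$ are $N(g)^4$-Lipschitz on $Y$. So the logarithm $\eta$ in Assumption \ref{Ass} satisfies $|\eta|\leq L:=1+4n_0\ln K$, and in particular $\delta\leq L$. Take $\alpha=\delta/(2L^2)$. Then $|\alpha\eta|\leq1$, and therefore
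$$
\bbE[e^{\alpha\eta}]\leq\bbE[1+\alpha\eta+\alpha^2\eta^2]\leq1-\alpha\delta/2.
$$
By independence this bound can be iterated. Take $b=in_0$, where $(1-\alpha\delta/2)^i\leq\frac14$.
\end{proof}

We write $\Log$ for the principal logarithm. For complex random variables we put $\Var(u)=\bbE|u-\bbE[u]|^2$.

\begin{lemma}\label{LogL}
Let $u,v$ be complex random variables.

(a) If $|u|,|v|\leq\frac14$, then $|\Log\bbE[e^u]-\Log\bbE[e^v]|\leq2\,\bbE|u-v|$.

(b) If $|u|\leq\frac18$, then $|\Log\bbE[e^u]-\bbE[u]|\leq\Var(u)$.
\end{lemma}
\begin{proof}
As $e^{1/4}<\frac43$, the exponential is $\frac43$-Lipschitz on $\{|\zeta|\leq\frac14\}$. It maps this disc into the disc $\{|\zeta-1|\leq\frac13\}$, on which $\Log$ is $\frac32$-Lipschitz. This gives (a).

For (b) put $v=u-\bbE[u]$. Then $\Log\bbE[e^u]-\bbE[u]=\Log\bbE[e^v]$, since the two sides have the same exponential and modulus less than $1$. Finally,
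$$
|\Log\bbE[e^v]|\leq\tfrac32\big|\bbE[e^v-1-v]\big|\leq\tfrac32\cdot\tfrac23\,\bbE|v|^2. \qedhere
$$
\end{proof}

We also need two bounds on the norm cocycle $\ell(g,\bar x)=\ln(\|gx\|/\|x\|)$:
\begin{equation}\label{Lip}
|\ell(g,\bar x)|\leq\ln N(g),\qquad|\ell(g,\bar x)-\ell(g,\bar y)|\leq2N(g)^2d(\bar x,\bar y).
\end{equation}
For the second one, choose unit representatives with $\langle x,y\rangle\geq0$. Then $\|x-y\|\leq\sqrt2\,d(\bar x,\bar y)$ and $\|gx\|/\|gy\|\leq1+N(g)^2\|x-y\|$.

\subsection{Proof of Proposition \ref{Key}}
Fix $n$ and write $g_n\cdots g_1=G_m\cdots G_1$, where each of $G_1,\dots,G_{m-1}$ is a product of $b$ consecutive matrices and $G_m$ is a product of at most $b$. For $\phi:Y\to\bbC$ let
$$
[\phi]=\sup_{\bar x\neq\bar y}\frac{|\phi(\bar x)-\phi(\bar y)|}{d(\bar x,\bar y)^\alpha}.
$$
Any two values of $\phi$ differ by at most $[\phi]$. Put
$$
B=2K^{2b},\qquad r=\frac1{50B},
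$$
and let $|z|<r$. By \eqref{Lip}, $|\ell(G_k,\cdot)|\leq B$ and $[\ell(G_k,\cdot)]\leq B$ almost surely.

\vskip0.2cm
\emph{Step 1: a backward recursion.} Define non-random functions $\mu_k,\psi_k$ on $Y$ by $\mu_m=\psi_m=0$ and, for $k=m,\dots,1$,
\begin{align*}
\mu_{k-1}(\bar x)&=\bbE\big[\ell(G_k,\bar x)+\mu_k(G_k\bar x)\big],\\
\psi_{k-1}(\bar x)&=\psi_k(\bar x_0)+\Log\bbE\big[e^{u_k(\bar x)}\big],
\end{align*}
where
$$
u_k(\bar x)=z\ell(G_k,\bar x)+\psi_k(G_k\bar x)-\psi_k(\bar x_0).
$$
We claim that the definition makes sense and that
\begin{equation}\label{Hold}
[\mu_k]\leq2B,\qquad[\psi_k]\leq4B|z|.
\end{equation}
Indeed, if \eqref{Hold} holds for $k$, then $|u_k|\leq5B|z|\leq\frac18$, so $\psi_{k-1}$ is well defined. Lemmas \ref{Contr} and \ref{LogL}(a) give
$$
[\mu_{k-1}]\leq B+\tfrac14[\mu_k]\leq2B,\qquad[\psi_{k-1}]\leq2\big(B|z|+\tfrac14[\psi_k]\big)\leq4B|z|.
$$
No contraction is needed from $G_m$, because $\mu_m=\psi_m=0$. This proves the claim.

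By the same induction, $\psi_k(\bar x)$ is analytic in $z$, and
$$
\mu_k(\bar x)=\bbE[\ell(G_m\cdots G_{k+1},\bar x)],\qquad e^{\psi_k(\bar x)}=\bbE\big[e^{z\ell(G_m\cdots G_{k+1},\bar x)}\big].
$$
So $\Lambda_n(z):=\psi_0(\bar x_0)-z\mu_0(\bar x_0)$ is analytic and has the required exponential. It remains to bound it.

\vskip0.2cm
\emph{Step 2: the drift is bounded by variances.} Let $\bar x_k=G_k\cdots G_1\bar x_0$, and let $\bbE_k$ be the conditional expectation given $G_1,\dots,G_k$. The variables
$$
D_k=\ell(G_k,\bar x_{k-1})+\mu_k(\bar x_k)-\mu_{k-1}(\bar x_{k-1}),\qquad 1\leq k\leq m,
$$
are martingale differences with sum $S_n-\bbE[S_n]$. Hence $\sum_k\bbE[D_k^2]=\sigma_n^2$. Set
$$
U_k=\psi_k(\bar x_k)-z\mu_k(\bar x_k),\qquad a_k=U_{k-1}-\bbE_{k-1}[U_k],\qquad\Delta_k=U_k-\bbE_{k-1}[U_k],
$$
and consider the finite sums
$$
Q=\sum_{k=1}^m\bbE|a_k|,\qquad V=\sum_{k=1}^m\bbE|\Delta_k|^2.
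$$
Since $U_0=\Lambda_n(z)$ and $U_m=0$, we have $|\Lambda_n(z)|=|\sum_k\bbE[a_k]|\leq Q$.

With $u=u_k(\bar x_{k-1})$, the definitions and the independence of the $G_k$ give
$$
a_k=\Log\bbE_{k-1}[e^u]-\bbE_{k-1}[u],\qquad u-\bbE_{k-1}[u]=zD_k+\Delta_k.
$$
By Lemma \ref{LogL}(b), $|a_k|\leq\bbE_{k-1}|zD_k+\Delta_k|^2$. Taking expectations and summing,
\begin{equation}\label{QV}
Q\leq2|z|^2\sigma_n^2+2V.
\end{equation}

\vskip0.2cm
\emph{Step 3: telescoping.} We have $U_k=(U_{k-1}-a_k)+\Delta_k$, and the two terms are uncorrelated. By \eqref{Hold}, $|U_{k-1}-\bbE[U_{k-1}]|\leq6B|z|\leq\frac18$. So the covariance of $U_{k-1}$ and $a_k$ has modulus at most $\frac18\bbE|a_k|$, and
$$
\Var(U_k)=\Var(U_{k-1}-a_k)+\bbE|\Delta_k|^2\geq\Var(U_{k-1})-\tfrac14\bbE|a_k|+\bbE|\Delta_k|^2.
$$
Both $U_0$ and $U_m$ are non-random, so summing over $k$ gives $V\leq Q/4$. Inserting this in \eqref{QV} yields $Q\leq4|z|^2\sigma_n^2$, which proves the proposition. \qed

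\subsection{From the Laplace transform to the distribution function}
We use Esseen's smoothing inequality \cite[Chapter V, \S1]{Pet}. There is an absolute constant $C$ such that, if $F,G$ are distribution functions with characteristic functions $\hat F,\hat G$, and $G$ is differentiable with $G'\leq1$, then for all $T>0$,
\begin{equation}\label{Ess}
\sup|F-G|\leq C\int_{-T}^T\frac{|\hat F(\xi)-\hat G(\xi)|}{|\xi|}\,d\xi+\frac CT.
\end{equation}
Applying it after an exponential change of measure produces the weight.

\begin{lemma}\label{Tilt}
Let $Z$ be a bounded random variable with mean $0$, variance $1$ and distribution function $F$, and let $T>0$. Suppose that $\bbE[e^{wZ}]=e^{\kappa(w)}$ for $|w|<256T$, where $\kappa$ is analytic and $|\kappa(w)|\leq4|w|^2$. Then for all $t\in\bbR$ and all $\lambda\geq0$ with $\lambda+\lambda^3\leq T$,
$$
|F(t)-\Phi(t)|\leq C_0\,\frac{1+\lambda^3}{T}\,e^{\lambda^2/2-\lambda|t|},
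$$
where $C_0$ is an absolute constant.
\end{lemma}
\begin{proof}
The Taylor series of $R(w)=\kappa(w)-w^2/2$ starts at $w^3$. By Cauchy's estimates its $j$-th coefficient has modulus at most $4(256T)^{2-j}$. As $\sum_{j\geq3}j2^{3-j}=8$, it follows that
\begin{equation}\label{Rp}
|R'(w)|\leq\frac{|w|^2}{8T},\qquad|w|\leq128T.
\end{equation}
Let $dF^\lambda(y)=e^{\lambda y-\kappa(\lambda)}dF(y)$ and $\Phi^\lambda(y)=\Phi(y-\lambda)$. The characteristic functions of these two laws are $e^{i\lambda\xi-\xi^2/2+\zeta}$ and $e^{i\lambda\xi-\xi^2/2}$, where $\zeta=R(\lambda+i\xi)-R(\lambda)$. Note that $\lambda$ and $\lambda^2$ are at most $T$. For $|\xi|\leq T$, \eqref{Rp} gives
$$
|\zeta|\leq\frac{|\xi|(\lambda^2+\xi^2)}{8T}\leq\frac{|\xi|+\xi^2}{8}\leq1+\frac{\xi^2}4.
$$
Using $|e^\zeta-1|\leq|\zeta|e^{|\zeta|}$ in \eqref{Ess}, we get
$$
\sup|F^\lambda-\Phi^\lambda|\leq C\int_\bbR\frac{\lambda^2+\xi^2}{8T}e^{1-\xi^2/4}d\xi+\frac CT\leq C'\,\frac{1+\lambda^2}T.
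$$
Now let $t\geq0$ and $f(y)=e^{-\lambda y}\bbI_{\{y>t\}}$. Then
$$
1-F(t)=e^{\lambda^2/2+R(\lambda)}\int f\,dF^\lambda,\qquad1-\Phi(t)=e^{\lambda^2/2}\int f\,d\Phi^\lambda.
$$
The function $f$ is bounded by $e^{-\lambda t}$ and has total variation at most $2e^{-\lambda t}$. Integration by parts therefore gives
$$
|F(t)-\Phi(t)|\leq e^{\lambda^2/2-\lambda t}\left(|e^{R(\lambda)}-1|+2\sup|F^\lambda-\Phi^\lambda|\right).
$$
By \eqref{Rp}, $|R(\lambda)|\leq\lambda^3/T\leq1$, so $|e^{R(\lambda)}-1|\leq2\lambda^3/T$. This proves the lemma for $t\geq0$. For $t<0$, the same argument applied to $-Z$ gives the bound for $\bbP(Z<t)$, and limits from the right give it for $F(t)$.
\end{proof}

\subsection{Small variances}
The next lemma is needed only to cover sequences for which $\sigma_n$ does not tend to infinity.

\begin{lemma}\label{Small}
If $\liminf_n\sigma_n=0$, then $\sigma_k=0$ for all $k$. Consequently $\sigma_*>0$, with the convention $\inf\emptyset=\infty$.
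\end{lemma}
\begin{proof}
Apply Lemma \ref{Contr} to the last $\lfloor i/b\rfloor$ groups of $b$ factors in $g_{j,i}$. Since $d\leq d^\alpha\leq1$, we get
\begin{equation}\label{Dec}
\bbE[d(g_{j,i}\bar x,g_{j,i}\bar y)]\leq4^{-\lfloor i/b\rfloor}.
\end{equation}
This is summable in $i$. By \eqref{Lip} and the additivity of the cocycle,
\begin{equation}\label{Comp}
\sup_i\bbE\left|\ln\frac{\|g_{j,i}v\|}{\|g_{j,i}w\|}\right|<\infty\qquad\text{for all vectors }v,w\neq0.
\end{equation}

Fix $k$. Let $X=g_k\cdots g_1x_0$, let $X'$ be a copy of $X$ independent of all the $g_j$, and let $H_n=g_n\cdots g_{k+1}$. Expanding the squared norms gives
$$
\Theta_n:=\frac{\|H_n(X+X')\|^2\,\|H_n(X-X')\|^2}{\|H_nX\|^2\,\|H_nX'\|^2}=(\rho_n-\rho_n^{-1})^2+4d(H_n\bar X,H_n\bar X')^2,
$$
where $\rho_n=\|H_nX\|/\|H_nX'\|$. Both $\ln\|H_nX\|$ and $\ln\|H_nX'\|$ have the law of $S_n$, so $\|\ln\rho_n\|_{L^2}\leq2\sigma_n$. By the hypothesis and \eqref{Dec}, $\Theta_n\to0$ almost surely along a subsequence.

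On the event $\{X\neq\pm X'\}$, however, \eqref{Comp} shows that the conditional expectation of $|\ln\Theta_n|$ given $(X,X')$ is bounded in $n$. By Fatou's lemma this event has probability zero. Thus $\|X\|$ is almost surely equal to an independent copy of itself, and so $\sigma_k=0$.
\end{proof}

\subsection{Proof of Theorem \ref{BE}}
By Proposition \ref{Key}, Lemma \ref{Tilt} applies to $Z_n$ with $\kappa(w)=\Lambda_n(w/\sigma_n)$ and $T=r\sigma_n/256$. The choice $\lambda=\min(1,T/2)$ gives \eqref{ExpBE}. By Lemma \ref{Small}, $\lambda_*=\min(1,c\sigma_*)$ is positive, and
\begin{equation}\label{Fin}
|F_n(t)-\Phi(t)|\leq C\sigma_n^{-1}e^{-\lambda_*|t|}.
\end{equation}
This implies (i) and (ii). For (iii), write $h(y)-h(0)=\int h'(t)(\bbI_{\{t<y\}}-\bbI_{\{t<0\}})dt$ and integrate with respect to $dF_n$ and $d\Phi$. Fubini's theorem applies because $Z_n$ is bounded, $\Phi$ has Gaussian tails and $H_s(h)<\infty$. We obtain
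$$
\bbE[h(Z_n)]-\int h\,d\Phi=\int h'(t)\big(\Phi(t)-F_n(t)\big)dt,
$$
and (iii) follows from (i). \qed

\section{Applications}\label{Sec4}

\subsection{Wasserstein distances}
For two laws on $\bbR$, let $W_p$ be the infimum of $\|X-X'\|_{L^p}$ over all their couplings $(X,X')$. We recover \cite[Theorem 2.6]{H1} by the quantile coupling argument familiar from \cite{KMT}.

\begin{corollary}
Under \eqref{Bdd} and Assumption \ref{Ass}, $W_p(dF_n,d\Phi)=O(\sigma_n^{-1})$ for every finite $p\geq1$.
\end{corollary}
\begin{proof}
By \eqref{Fin} and $\sigma_n\geq\sigma_*$, each moment of $Z_n$ is bounded in $n$. So we may assume that $T=r\sigma_n/256$ is large. For $|y|\leq T^{1/5}$ put $\eta=100C_0(1+|y|^3)/T$. Then $\eta(1+|y|)\leq1$, so $e^{-t^2/2}$ is within a factor $e$ of $e^{-y^2/2}$ when $|t-y|\leq\eta$. At $t=y\pm\eta$ we have $|t|+|t|^3\leq T$, and Lemma \ref{Tilt} with $\lambda=|t|$ gives
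$$
|F_n(t)-\Phi(t)|\leq5eC_0\frac{1+|y|^3}Te^{-y^2/2}<\frac{\eta\,e^{-y^2/2}}{e\sqrt{2\pi}}\leq|\Phi(t)-\Phi(y)|.
$$
Hence $F_n(y-\eta)<\Phi(y)<F_n(y+\eta)$, and the quantile function satisfies $|F_n^{-1}(\Phi(y))-y|\leq\eta$.

If $\gamma$ is standard normal, then $F_n^{-1}(\Phi(\gamma))$ has the law of $Z_n$. Using the Cauchy--Schwarz inequality on $\{|\gamma|>T^{1/5}\}$, we find that $W_p(dF_n,d\Phi)$ is at most
$$
\frac{100C_0}T\big\|1+|\gamma|^3\big\|_{L^p}+\big(\|Z_n\|_{L^{2p}}+\|\gamma\|_{L^{2p}}\big)\bbP(|\gamma|>T^{1/5})^{\frac1{2p}}=O(T^{-1}). \qedhere
$$
\end{proof}

\subsection{Concentration}

\begin{corollary}
Under \eqref{Bdd} and Assumption \ref{Ass}, if $\sigma_n>0$ and $t>0$, then
$$
\bbP(|S_n-\bbE[S_n]|\geq t)\leq2\exp\left(-\min\left(\frac{t^2}{16\sigma_n^2},\frac{rt}4\right)\right).
$$
\end{corollary}
\begin{proof}
By Proposition \ref{Key} and Markov's inequality, the probability is at most $2e^{4z^2\sigma_n^2-zt}$ for $0<z<r$. Take $z=\min(t/(8\sigma_n^2),r/2)$.
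\end{proof}

\end{document}
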